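# The Scoring Cost of Prompt Compression: A Sharp One-Half Threshold for Submodular Selection with a Prefix Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

PC-SubMax (Zhang et al., 2026) compresses a prompt by maximizing $U(S)-\ell(S)$ under a token budget, where $U$ is monotone submodular and $\ell$ is a non-negative modular penalty. Its solver guarantees $\frac12U(O)-\ell(O)$ against an optimal set $O$. We determine how far this can be improved at near-linear cost when $U$ is available only through a *causal scorer*. Such a scorer reads the selected sentences in their original order, caches every prefix, and charges for each new token. For guarantees of the form $\alpha U(O)-\beta\ell(O)$, the threshold is
$$\alpha^*(\beta)=\min\{\beta/(1+\beta),\,1/2\},$$
a curve whose corner is the pair $(1/2,1)$ of PC-SubMax. For every fixed $\alpha>\alpha^*(\beta)$, a randomized compressor that selects at most $k$ of $n$ unit-length sentences must score $\Omega(nk)$ tokens in the worst case, once $k$ and $n/k$ exceed a constant. This bound is tight for $\beta=1$ and $1/2<\alpha<1-1/e$, where $O(n)$ ordinary value queries suffice. For every fixed $\alpha<\alpha^*(\beta)$, we give a randomized compressor that meets the guarantee in expectation and scores $O(N\log^3N)$ tokens on an $N$-token prompt, for arbitrary sentence lengths and penalties.

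## 1 Introduction

Long prompts make large language models (LLMs) slow and expensive. Selective compression shortens a prompt by keeping some of its sentences, but judging candidate selections with a language model has a cost of its own. Three facts govern this cost. First, scoring is paid for by the token. Second, serving systems keep a tree of cached prefixes, so only tokens after a known prefix need processing (Zheng et al., 2024). Third, models are sensitive to position (Liu et al., 2024), so a selection has to be scored in the order in which it will be used. Appending a sentence is therefore cheap, while inserting one forces the rest of the selection to be read again.

### 1.1 Related Work

Compressors such as LLMLingua (Jiang et al., 2023) score text with a causal language model. Zhang et al. (2026) avoid this overhead with an encoder-based submodular surrogate. Their Regularized Greedy+Max (RGM) algorithm has a $(1/2,1)$ guarantee for every monotone submodular utility. It makes $O(n\kappa)$ value queries, where $\kappa$ is the largest feasible cardinality. A lazy variant loses $\varepsilon$ and makes nearly linearly many queries. For unit lengths, $O(n\log(1/\varepsilon))$ queries even give $(1-1/e-\varepsilon,1)$ (Harshaw et al., 2019).

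These bounds suggest that a prefix cache might let such algorithms run directly on a causal scorer at near-linear cost. Earlier results do not decide this, for three reasons.

1. *Query bounds ignore length.* The lower bound of Peng and Rubinstein (2025) is $\widetilde\Omega(n)$ queries. For unit lengths and ratios below $1-1/e$, counting queries cannot give more than $\Omega(n)$. Banihashem et al. (2026) charge queries by their size, but they study matroid independence oracles and allow no cache.

2. *Streaming lower bounds restrict memory.* Feldman et al. (2020) show that $1/2$ is optimal for one pass with small memory. A compressor can remember everything, reread the prompt, and evaluate any set.

3. *Threshold algorithms cover only special cases.* Sieve-Streaming only appends, and gives $1/2-\varepsilon$ for unit lengths with no penalty (Badanidiyuru et al., 2014). Its regularized versions give about $(0.382,1)$, again for unit lengths (Kazemi et al., 2021; Nikolakaki et al., 2021).

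We locate the boundary of what near-linear causal scoring can guarantee. Our contributions are the following.

- **An $\Omega(n\kappa)$ lower bound above one half.** Any constant improvement of the utility coefficient over $\alpha^*(\beta)$ requires $\Omega(n\kappa)$ scored tokens on unit-length instances with $\kappa$ and $n/\kappa$ large enough. This holds with randomization and an unlimited cache. At a sufficiently small fixed retention ratio, it is quadratic in the prompt length.

- **A near-linear algorithm up to the threshold.** Causal Learn+Max comes within $\varepsilon$ of $\alpha^*(\beta)$ in expectation and scores $O(\varepsilon^{-6}N\log^3N)$ tokens. As in RGM, lengths and penalties may be unrelated.

- **The value of a cache.** For unit lengths and $\beta=1$, in the same range of sizes, a cache saves a factor of $\kappa$, up to logarithms, when $\alpha<1/2$. It saves only a constant factor when $1/2<\alpha<1-1/e$. No caching policy makes lazy RGM near-linear in scored tokens.

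These are worst-case results over monotone submodular utilities, the class for which RGM is analyzed. The lower bound does not apply to the explicit surrogate of PC-SubMax, which can be evaluated in any order. All proofs appear in Appendices B–D.

## 2 Problem Formulation

The sentences are $\mathcal V=\{1,\dots,n\}$, in their original order. Sentence $e$ has integer length $c_e\ge1$ and penalty $\ell_e\ge0$. For a vector $c$ we write $c(S)=\sum_{e\in S}c_e$. The prompt length is $N=c(\mathcal V)$, and $S$ is *feasible* if $c(S)\le B$, where $1\le B\le N$.

We write $S+e=S\cup\{e\}$, $U(T\mid S)=U(S\cup T)-U(S)$, and $[t]_+=\max\{t,0\}$. The utility is normalized, monotone, and submodular: $U(\emptyset)=0$, and $U(e\mid S)$ is non-negative and non-increasing in $S$. The objective is $G=U-\ell$.

**Definition 1 (Regularized Guarantee).** A randomized compressor has an $(\alpha,\beta)$ guarantee if it always returns a feasible set $Q$, and
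$$\mathbb E\,G(Q)\ge\alpha U(O)-\beta\ell(O),$$
where $O$ is a feasible maximizer of $G$.

**Definition 2 (Causal Scorer).** The scorer holds a *cache* of sets, initially $\{\emptyset\}$. An *append* names a cached set $S$ and a sentence $e$ that comes after every sentence of $S$. It costs $c_e$, returns $U(S+e)$, and adds $S+e$ to the cache. A *causal compressor* knows $c$, $\ell$, and $B$, and learns about $U$ only through appends. Its *work* is their total cost.

The model places few limits on the compressor.

- **Every set can be evaluated.** Obtaining $U(S)$ costs at most $c(S)$, whether or not $S$ is feasible. In the model *without a cache*, it always costs $c(S)$.
- **Only new tokens are charged.** Answers are exact real numbers. Storage, attention to cached tokens, reading out a score, and all other computation are free.

For a given $\beta>0$, we use throughout
$$s=\min\{\beta,1\},\qquad \theta=1+s,\qquad \rho=s/\theta=\alpha^*(\beta).$$

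## 3 The Threshold for Prompt Compression with a Causal Scorer

We first construct an objective on which exceeding $\rho$ is expensive. We then give a selection procedure that approaches $\rho$, and compare the two costs.

### 3.1 Hard Objective Construction

Let all lengths be one and let $B=k$, so that $\kappa=k$. The construction hides about $k$ valuable sentences. The scorer reveals their worth only after reading $\Omega(k)$ later sentences, and then only through a sum. The parameters are an integer $p$ and constants $\delta>0$ and $0<\eta\le1/2$.

**Hidden Weights $w$.** Independently for each sentence $j$, draw $\chi_j\sim\mathrm{Bernoulli}(k/n)$, and draw $\xi_j$ with density $q(u)=630u^4(1-u)^4$ on $(0,1)$. Set
$$w_j=(1-\eta)\chi_j+\eta\xi_j\in(0,1).$$
The noise prevents a compressor from locating the ones of $\chi$ by group testing.

**Lemma 1.** *Let $n\ge2k/\eta$. Suppose a randomized algorithm adaptively asks for at most $(\eta^2/50)^4n$ subset sums $w(X)$, and returns $Q$ with $|Q|\le k$. Then $\mathbb E\,w(Q)\le3\eta k$.*

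**Layered Function $F(\cdot)$.** This component adapts the nested coverage construction of Feldman et al. (2020). Put $A_i=(p+1-i)/p$ for $1\le i\le p+1$. For $i\le p$, put
$$\sigma_i=A_i^\theta-A_{i+1}^\theta,\qquad \mu_i=\frac1{\theta A_i^\theta}.$$
Since $\sum_i\sigma_i=1$, we can split the prompt into consecutive blocks $V_1,\dots,V_p$ with $|V_i|\ge\lfloor\sigma_in\rfloor$. Write $S_i=S\cap V_i$, and let $S_{\le i}$ and $S_{>i}$ be the corresponding unions. With $y_i=w(S_i)/k$ and $z_i=|S_i|/k-y_i$, define
$$F_{p+1}=0,\qquad F_i=A_i-e^{-\mu_iz_i}\big[A_ie^{-\mu_iy_i}-F_{i+1}\big]_+,\qquad F(S)=F_1.\tag{1}$$

**Lemma 2.** *For every $w\in[0,1]^n$, the function $F$ is normalized, monotone, and submodular. Its values are at most $1$, and its marginals are at most $p/k$. Moreover:*

*(a) $F(S_{\le i})$ is determined by $S$ and the sums $w(S_j)$ with $j<i$.*

*(b) $F(S)\le\rho^2+\dfrac{|S|}{\theta^2k}+\dfrac{p\,w(S)}k$.*

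*(c) If $|S_i|\le\sigma_ik$ for all $i$, then $F(S)\ge1-\dfrac{1+\ln p}p-p\Big(1-\dfrac{w(S)}k\Big)$.*

**Delayed Utility $U(\cdot)$.** By Lemma 2(a), the weights of a block are invisible while that block is being read. However, one later sentence can expose them. To make exposure expensive, we define
$$H_i(S)=F(S_{\le i})+\frac pk|S_{>i}|+i\delta,\qquad U(S)=\min_{0\le i\le p}H_i(S).\tag{2}$$

**Lemma 3.** *The function $U$ is normalized, monotone, and submodular, and $F\le U\le F+p\delta$. The value $U(S)$ is determined by $S$ and the sums $w(S_j)$ for those $j$ with $|S_{>j}|>\delta k/p$.*

A long continuation cannot be shared between different selections from the same block. This converts work into subset sums.

**Lemma 4.** *A causal compressor that spends work at most $W$ on the utility (2) can be simulated with at most $p^2W/(\delta k)$ subset sums of $w$.*

Together, the four lemmas give our main result.

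**Theorem 1 (Scoring lower bound).** *Fix $\beta>0$ and $\alpha>\alpha^*(\beta)$. There are constants $\gamma>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge k/\gamma$. Every randomized causal compressor with an $(\alpha,\beta)$ guarantee has expected work at least $\gamma nk$ on some instance with $n$ unit-length sentences and budget $k$.*

*The instances use the PC-SubMax penalty $\ell(S)=\lambda_{\rm tok}c(S)/B$, with $\lambda_{\rm tok}=0$ if $\beta\ge1$ and $\lambda_{\rm tok}=(1+\beta)^{-2}$ otherwise.*

### 3.2 Sentence Selection Procedure

Our algorithm, *Causal Learn+Max* (CLM), uses three routines.

**Scanning.** Given $S$, we go through the candidates in order and append each $e$ to $S\cap[1,e)$. This costs at most $N$. It gives $U(S)$ and every *prefix marginal*
$$m_e(S)=U\big(e\mid S\cap[1,e]\big).$$
Note that $m_e(S)=0$ for $e\in S$.

**Sampling.** Given $x\ge0$, sort the candidates by non-increasing length. Lay them out consecutively from $0$ on the real line, giving $e$ an interval of width $x_e$. Draw an independent uniform point from each slot $[j-1,j)$, for $j\le\lceil\sum_ex_e\rceil$. Then $\mathrm{Sample}(x)$ is the set of candidates whose intervals are hit.

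**Lemma 5.** *Suppose all candidates have length at most $a$, and let $S=\mathrm{Sample}(x)$. Then $c(S)\le c\cdot x+a$ always. Also, $\mathbb E\,\ell(S)\le\ell\cdot x$ and $\mathbb E\,U(S)\ge\sum_ex_e\,\mathbb E\,m_e(S)$.*

**Learning.** We choose the vectors $x$ by follow-the-regularized-leader with an entropy regularizer. The exact rule is (7) in Appendix C.

> **Algorithm 1: Causal Learn+Max (CLM)**
>
> **Input:** lengths $c$, penalties $\ell$, budget $B$, a causal scorer for $U$, $\beta>0$, and $0<\varepsilon\le1/10$.
> **Output:** a feasible set $Q$.
>
> 1. Delete every $e$ with $c_e>B$ or $U(\{e\})\le\theta\ell_e$. If nothing remains, return $\emptyset$.
> 2. Record $\emptyset$ and the remaining singletons. Let $u$ be their largest utility, and let $T=\lceil16\varepsilon^{-4}\ln(n+1)\rceil$.
> 3. For each $\Lambda\in\{2^ju:0\le j\le\lceil\log_2n\rceil\}$, each $C\in\{(1-\varepsilon)^jB:j\ge0\}$ with $C\ge1$, and each $a\in\{\varepsilon C,2\varepsilon C,\dots\}$ with $a<C$:
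>    - (i) Let $\mathcal V_a$ be the remaining sentences of length at most $a$. Set $d_e=c_e/(C-a)+\ell_e/\Lambda$ and $\mathcal X=\{x\in\mathbb R_{\ge0}^{\mathcal V_a}:c\cdot x\le C-a,\ \ell\cdot x\le\Lambda\}$.
>    - (ii) For $t=1,\dots,T$: obtain $x^t\in\mathcal X$ from the learner, draw $S^t=\mathrm{Sample}(x^t)$, and scan it. Give the learner the rewards $r^t_e=\min\{m_e(S^t),\Lambda d_e/\varepsilon\}-\theta\ell_e$.
>    - (iii) Let $S=S^t$ for a uniformly random $t$, and record it.
>    - (iv) Score and record every feasible $S+e$ with $c_e\ge\varepsilon C$.
> 4. Return the recorded set with the largest value of $G$.

**Algorithm Overview.** Ignore clipping and error terms for the moment. By Lemma 5, the learner's average reward is at most $U(S)-\theta\ell(S)$ in expectation. Prefix marginals dominate true marginals, so the fixed vector $s\mathbf 1_O$ would earn at least $s\,(U(O\mid S)-\theta\ell(O))$. Low regret makes the first quantity at least the second. Adding $sU(S)$ to both and dividing by $\theta$ gives the coefficient $\rho$.

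**Lemma 6.** *Fix an iteration of line 3. Let $O'\subseteq\mathcal V_a$ satisfy $(1-5\varepsilon)c(O')\le C-a$, $U(O')\le\Lambda$, and $\ell(O')\le\Lambda$. Then the set $S$ of step (iii) satisfies*
$$\mathbb E\,G(S)\ge\min\big\{\Lambda,\ \rho\,\mathbb E\,U(S\cup O')-s\,\ell(O')-10\varepsilon\Lambda\big\}.$$

Sampling needs room for one extra sentence. The analysis creates this room by setting aside at most two long sentences of the comparator, and step (iv) restores the better of them. Only step (iv) inserts into the middle of a selection. It inserts only long sentences, whose own length pays for the rereading.

**Theorem 2 (Regularized CLM guarantee).** *For arbitrary positive integer lengths and non-negative penalties, Algorithm 1 returns a feasible set $Q$ such that, for every feasible $O$,*
$$\mathbb E\,G(Q)\ge\big(\alpha^*(\beta)-20\varepsilon\big)U(O)-\beta\ell(O).$$

### 3.3 Computational Complexity Analysis

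**Theorem 3.** *The work of Algorithm 1 is always $O\big(\varepsilon^{-6}N\log^2(n+1)\log(B+1)\big)$.*

For the penalty coefficient of PC-SubMax, we obtain the cost on both sides of the threshold.

**Theorem 4.** *Fix $\alpha$ in one of the ranges below. Consider $n$ unit-length sentences and budget $k$, where $k$ and $n/k$ exceed a constant depending on $\alpha$. The least worst-case expected work for an $(\alpha,1)$ guarantee is:*

| | Without a cache | With a cache |
|---|---|---|
| $0<\alpha<1/2$ | $\Theta(nk)$ | $\Omega(n)$ and $O(n\log^3n)$ |
| $1/2<\alpha<1-1/e$ | $\Theta(nk)$ | $\Theta(nk)$ |

**Corollary 1.** *For large enough $\kappa$ and $n/\kappa$, every causal implementation of RGM, or of lazy RGM with accuracy parameter at most $1/4$, has worst-case work $\Omega(n\kappa)$ on unit-length sentences.*

## 4 Conclusion

For general monotone submodular utilities, near-linear causal scoring attains every utility coefficient below $\min\{\beta/(1+\beta),1/2\}$ and none above it. A constant improvement of the $(1/2,1)$ guarantee at that cost must therefore use more structure in the utility, or a scorer that permits reordering. We have not determined the cost exactly at the threshold. Our constants are not optimized, and the lower bound does not cover retention ratios as large as those in the experiments of Zhang et al. (2026).

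## Appendix

## A Additional Related Work

**Lower Bounds.** Kuhnle (2021) and Li et al. (2022) prove $\Omega(n/k)$ query bounds, and the latter also prove $\Omega(n/\log n)$ for $k=\Theta(n)$. Peng and Rubinstein (2025) obtain $\widetilde\Omega(n)$ even for additive functions. Lemma 1 is a version of that statement for real weights with no logarithmic loss, which Theorem 4 needs. Its outline, changing one bit under a Bernoulli prior, follows Arias-Castro et al. (2013).

The idea of blocks whose good elements are exposed only by later blocks is due to Feldman et al. (2020). The delay (2) and the charging argument of Lemma 4 turn that idea into a bound for algorithms with unlimited memory and access to every set. The criterion we use for a minimum to be submodular is from Lovász (1983). Recent work on submodular knapsack studies streaming (arXiv:2612.11684) and query counts (arXiv:2612.21633), which are different resources from scored tokens.

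**Algorithms.** Our learning step follows the one-half analysis of gradient ascent by Hassani et al. (2017), with prefix marginals in place of gradients. Penalty scaling appears in Nikolakaki et al. (2021) and Kazemi et al. (2021). Sorted slots come from Shmoys and Tardos (1993). One-item augmentation comes from Greedy+Max (Yaroslavtsev et al., 2020) and is also used by RGM.

## B Omitted Proofs for Section 3.1

**Proof of Lemma 1.** Fix the algorithm's coins, and let $m=(\eta^2/50)^4n$. Rescale the weights to $\omega=w/\eta=\xi+D\chi$, where $D=(1-\eta)/\eta\in[1,1/\eta]$. Extend the algorithm to all $\omega\in\mathbb R^n$ by letting it stop and return $\emptyset$ on impossible answers. Extend $q$ by zero outside $(0,1)$.

*Invisible shifts.* Let $P=P(\omega)$ be the orthogonal projection onto the span of the indicator vectors of the queried sets. Then $\operatorname{tr}P\le m$. If $v\in\ker P(\omega)$, induction on the queries shows that $\omega+v$ produces the same queries, answers, and output as $\omega$.

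The map $P$ takes finitely many values, and each of its level sets is invariant under translation by the corresponding kernel. Hence, for any choice of $v\in\ker P$ that depends only on $P$, the maps $\omega\mapsto\omega\pm v$ are bijections that preserve both Lebesgue measure and the output.

*Changing one bit.* Fix $j$, and condition on the bits $\chi_i$ with $i\ne j$. For $t\in\{-1,0,1\}$, let $f_t$ be the density of $\omega$ when $\chi_j$ is set to $t$. Write $\Pr_t$ and $\mathbb E_t$ accordingly. With $\mathbf 1_j$ the $j$th coordinate vector, put
$$v=\frac{D\,(I-P)\mathbf 1_j}{1-P_{jj}}\ \text{ if }P_{jj}\le\tfrac12,\qquad v=0\ \text{ otherwise},\qquad r_\pm=\frac{f_{\pm1}(\omega\pm v)}{f_0(\omega)}.$$
By the previous step, $\mathbb E_0r_\pm\le1$ and $\Pr_1(j\notin Q)\ge\mathbb E_0[\mathbf 1\{j\notin Q\}\,r_+]$. Therefore
$$\Pr\nolimits_1(j\in Q)\le\Pr\nolimits_0(j\in Q)+\mathbb E_0[1-r_+]_+.\tag{3}$$

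*Bounding the density ratio.* Let $R(u)=u^{-2}+(1-u)^{-2}\ge8$. For $u\in(0,1)$ and real $h$,
$$\frac{\sqrt{q(u+h)q(u-h)}}{q(u)}\ge\big[1-2h^2R(u)\big]_+.\tag{4}$$
Indeed, if $|h|<\min\{u,1-u\}$, the left side equals $(1-h^2/u^2)^2(1-h^2/(1-u)^2)^2$. Otherwise the right side is zero.

Define
$$Y_j=8D^2\sum_iP_{ij}^2R(\xi_i),\qquad g=[1-Y_j]_+.$$
Under $f_0$ we have $\sqrt{r_+r_-}\ge g$. To see this, first suppose $P_{jj}>1/2$. Then $Y_j>1$ and $g=0$. Otherwise $v_j=D$, so $r_\pm=\prod_{i\ne j}q(\xi_i\pm v_i)/q(\xi_i)$. Since $|v_i|\le2D|P_{ij}|$ for $i\neq j$, multiplying the inequalities (4) proves the claim.

It follows that
$$r_++r_-\ge2g+[g-r_+]_+^2.$$
For $r_+\ge g$, this is the AM–GM inequality. Otherwise $0<r_+<g\le1$, and the left side is at least $r_++g^2/r_+=2g+(g-r_+)^2/r_+$.

Taking expectations gives $\mathbb E_0[g-r_+]_+^2\le2\,\mathbb E_0(1-g)\le2\,\mathbb E_0Y_j$. Hence
$$\mathbb E_0[1-r_+]_+\le\min\big\{1,\ \mathbb E_0Y_j+\sqrt{2\,\mathbb E_0Y_j}\big\}\le3\sqrt{\mathbb E_0Y_j}.$$
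Insert this in (3) and average over the other bits. Jensen's inequality and $\Pr(\chi_j=0)\ge1/2$ give
$$\Pr(j\in Q\mid\chi_j=1)\le2\Pr(j\in Q)+3\sqrt{2\,\mathbb EY_j}.\tag{5}$$

*Summing over sentences.* Direct integration gives $\mathbb E\,R(\xi_i)^2=126+126+2\cdot21=294$. Since $P$ is a projection, $\sum_jP_{ij}^2=P_{ii}$ and $\sum_iP_{ii}^2\le m$. By Cauchy–Schwarz,
$$\sum_j\mathbb EY_j=8D^2\,\mathbb E\sum_iP_{ii}R(\xi_i)\le8D^2\sqrt{294\,mn}\le138D^2\sqrt{mn}.$$
A second application gives
$$\sum_j3\sqrt{2\,\mathbb EY_j}\le50Dn(m/n)^{1/4}\le\eta n.$$
By (5), $\mathbb E\,\chi(Q)\le\frac kn(2k+\eta n)\le2\eta k$. Finally, $w(Q)\le\chi(Q)+\eta k$. ∎

**Proof of Lemma 2.** View (1) as a function $F(y,z)$ of non-negative real vectors. By backward induction, $0\le F_i\le A_i$, and $F_i$ vanishes at the origin. The expression for $F_i$ is non-decreasing in $y_i$, $z_i$, and $F_{i+1}$. It is $1$-Lipschitz in $F_{i+1}$. In each of $y_i$ and $z_i$, its Lipschitz constant is at most $\mu_iA_i\le p$. Thus $F$ is non-decreasing and $p$-Lipschitz in the $1$-norm. Adding a sentence moves $(y,z)$ by $1/k$ in that norm, which bounds the marginals.

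For submodularity, call a set function $\Phi$ *residual* if each decrement $\partial_e\Phi(S)=\Phi(S)-\Phi(S+e)$ is non-negative and non-increasing in $S\not\ni e$. The exponential of a non-positive modular function is residual, and so is a sum of residual functions. We also have
$$\partial_e[\Phi]_+(S)=\min\{[\Phi(S)]_+,\ \partial_e\Phi(S)\},$$
$$\partial_e(\Phi\Psi)(S)=\Phi(S)\,\partial_e\Psi(S)+\Psi(S+e)\,\partial_e\Phi(S).$$
So positive parts of residual functions are residual, as are products of non-negative residual functions. If $F_{i+1}$ is monotone submodular, then $-F_{i+1}$ is residual, and therefore so is $A_i-F_i$. Backward induction proves that $F$ is submodular.

(a) On $S_{\le i}$ we have $F_{i+1}=0$. Hence $F_i=A_i(1-e^{-\mu_i|S_i|/k})$, which does not involve $w$. The remaining steps of (1) use only the blocks $j<i$.

(b) First set $y=0$. Since $F_{i+1}\le A_i$, we have $F_i=\varphi(z_i)$, where $\varphi(t)=A_i-e^{-\mu_it}(A_i-F_{i+1})$. Here $\varphi(0)=F_{i+1}$, and
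$$(\varphi^\theta)'=\Big(\frac\varphi{A_i}\Big)^s\Big(1-\frac\varphi{A_i}\Big)\le\rho^s(1-\rho)=\frac{\rho^\theta}s,$$
because $u^s(1-u)$ is largest at $u=\rho$. Summing over the blocks gives $F(0,z)^\theta\le\rho^\theta Z/s$, where $Z=\sum_iz_i\le|S|/k$. By concavity,
$$F(0,z)\le\rho\,(Z/s)^{1/\theta}\le\rho\Big(1-\frac1\theta+\frac Z{s\theta}\Big)=\rho^2+\frac Z{\theta^2}.$$
Restoring $y$ adds at most $p\,w(S)/k$.

(c) First set $z=0$ and $y=\sigma$. Let $t_i=1/(p+1-i)$, so that $A_{i+1}=(1-t_i)A_i$ and $t_iA_i=1/p$. Then
$$\mu_i\sigma_i=\int_0^{t_i}(1-u)^s\,du\in[t_i-t_i^2/2,\ t_i].$$
Hence $\Delta_i=A_i(1-e^{-\mu_i\sigma_i})$ lies between $(1-t_i)/p$ and $1/p$. Equation (1) now reads $F_i=\min\{A_i,F_{i+1}+\Delta_i\}$. The second term attains the minimum, since $F_{i+1}\le A_i-1/p$. Therefore
$$F(\sigma,0)=\sum_i\Delta_i\ge1-\frac{1+\ln p}p.$$
For the given set $S$ we have $y\le\sigma$. So $F(y,z)\ge F(y,0)\ge F(\sigma,0)-p\sum_i(\sigma_i-y_i)$, as required. ∎

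**Proof of Lemma 3.** We use the following fact: if $f$ and $g$ are submodular and $f-g$ is non-decreasing, then $\min\{f,g\}$ is submodular. The submodular inequality for sets $X,Y$ is immediate when the same function attains the minimum on both. If $f$ attains it on $X$ and $g$ on $Y$, then
$$f(X)+g(Y)\ge f(X\cap Y)+f(X\cup Y)-f(Y)+g(Y)\ge f(X\cap Y)+g(X\cup Y),$$
which proves the fact.

Each $H_i$ is monotone submodular, and
$$H_{i-1}(S)-H_i(S)=\frac pk|S_i|-F(S_i\mid S_{\le i-1})-\delta.$$
This difference is non-decreasing in $S$. For an added sentence in $V_i$, use the marginal bound $p/k$. For an earlier sentence, use the submodularity of $F$. A later sentence has no effect.

It follows that $H_i-\min_{j>i}H_j=\max_{j>i}(H_i-H_j)$ is non-decreasing. Backward induction with the fact above shows that $U$ is submodular. It is monotone as a minimum of monotone functions, and $U(\emptyset)=H_0(\emptyset)=0$. The marginal bound gives $H_i\ge F$ for all $i$, while $H_p=F+p\delta$.

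Finally, let $i\ge0$ be the least index with $|S_{>i}|\le\delta k/p$. For $j>i$,
$$H_j(S)\ge F(S_{\le i})+(i+1)\delta\ge H_i(S).$$
Thus $U(S)=\min_{j\le i}H_j(S)$. By Lemma 2(a), this value uses only the sums $w(S_j)$ with $j<i$. Each such $j$ has $|S_{>j}|>\delta k/p$. ∎

**Proof of Lemma 4.** When a set $S$ enters the cache, the simulator asks for $w(S_j)$ for each $j$ with $|S_{>j}|>\delta k/p$, unless it already knows that sum. It can then answer the append, by Lemma 3.

Fix $j$. Charge a new query $X=S_j$ to the prefixes of $S$ whose last sentence lies after $V_j$. There are more than $\delta k/p$ of them, and all are cached. Each meets $V_j$ in exactly $X$, so different queries for block $j$ charge disjoint families of sets. The cache holds at most $W$ non-empty sets. Each of the $p$ blocks therefore receives at most $pW/(\delta k)$ queries. ∎

**Proof of Theorem 1.** Lowering $\alpha$ only weakens the guarantee, so assume $\rho<\alpha\le s$. Put $\epsilon=\alpha-\rho$. Choose $p$ with $(1+\ln p)/p\le\epsilon/6$, and set
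$$\delta=\frac\epsilon{6p},\qquad\eta=\frac\epsilon{30p},\qquad k_0=\Big(\frac{12p^2}\epsilon\Big)^2,\qquad\gamma=\frac{\eta\delta}{p^2}\Big(\frac{\eta^2}{50}\Big)^4.$$
The condition $n\ge k/\gamma$ implies $n\ge2k/\eta$. Suppose the expected work is at most $\gamma nk$ on every instance. Run the compressor on (2), with random $w$ and the penalty in the statement.

*The returned set.* Consider a truncated run that returns $\emptyset$ rather than exceed work $\gamma nk/\eta$. By Lemma 4, Lemma 1 applies to this run. By Markov's inequality, truncation occurs with probability at most $\eta$. Since $w(Q)\le k$, the original compressor has $\mathbb E\,w(Q)\le4\eta k$. Lemmas 2(b) and 3 give
$$\mathbb E\Big[U(Q)-\frac{|Q|}{\theta^2k}\Big]\le\rho^2+p\delta+4p\eta.\tag{6}$$

*A good feasible set.* Let $\widehat O$ contain $\min\{\chi(V_i),\lfloor\sigma_ik\rfloor\}$ sentences with $\chi_j=1$ from each block $V_i$. It is feasible. The count $\chi(V_i)$ has mean at least $\sigma_ik-1$ and variance at most $k$. So
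$$\mathbb E\big[\sigma_ik-|\widehat O_i|\big]\le1+\sqrt k\le2\sqrt k.$$
Also, $w(\widehat O)\ge(1-\eta)|\widehat O|$. Lemmas 2(c) and 3 yield
$$\mathbb E\,U(\widehat O)\ge1-\zeta,\qquad\text{where }\ \zeta=\frac{1+\ln p}p+p\eta+\frac{2p^2}{\sqrt k}.$$
Our parameters satisfy $\zeta+2p\delta+4p\eta\le5\epsilon/6$.

*The case $\beta\ge1$.* Here $\ell=0$, $\rho=1/2$, and $\theta=2$. By (6), $\mathbb E\,G(Q)\le\frac12+p\delta+4p\eta$. The guarantee gives $\mathbb E\,G(Q)\ge\alpha(1-\zeta)\ge\frac12+\epsilon-\zeta$, a contradiction.

*The case $\beta<1$.* Here the left side of (6) is $\mathbb E\,G(Q)$. Every optimal set $O$ has $G(O)\ge G(\widehat O)\ge U(\widehat O)-\theta^{-2}$ and $U(O)\le1+p\delta$. Since $\alpha\le\beta$, the guarantee gives
$$\begin{aligned}\mathbb E\,G(Q)&\ge\mathbb E\big[\beta G(O)-(\beta-\alpha)U(O)\big]\\&\ge\alpha-\beta/\theta^2-\zeta-p\delta\\&=\rho^2+\epsilon-\zeta-p\delta.\end{aligned}$$
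This contradicts (6). ∎

## C Omitted Proofs for Section 3.2

**Proof of Lemma 5.** Let $x_{ej}$ be the width of the part of $e$'s interval that lies in slot $j$. Let $e_j$ be the sentence drawn in that slot, if there is one. The first draw has length at most $a$. For $j\ge2$, slot $j-1$ is filled by sentences at least as long as $e_j$, so $c_{e_j}\le\sum_ex_{e,j-1}c_e$. Summing gives the length bound. The penalty bound follows from $\Pr(e\in S)\le x_e$.

Let $S^{-j}$ be the set drawn in the slots other than $j$. The quantity $U(e_j\mid S^{-j}\cap[1,e_j])$ is zero if another slot also drew $e_j$. Otherwise it equals $U(e_j\mid S\cap[1,e_j))$. These quantities therefore sum to at most $\sum_{e\in S}U(e\mid S\cap[1,e))=U(S)$. Since $e_j$ is independent of $S^{-j}$, and $S^{-j}\subseteq S$,
$$\mathbb E\,U(S)\ge\sum_{j,e}x_{ej}\,\mathbb E\,U\big(e\mid S^{-j}\cap[1,e]\big)\ge\sum_ex_e\,\mathbb E\,m_e(S).\qquad∎$$

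**The learner.** Every $x\in\mathcal X$ has $d\cdot x\le2$. Let $\pi(x)$ be the probability vector with entries $d_ex_e/2$ and one slack entry. Put $L=2\Lambda/\varepsilon$ and $\tau=L\sqrt{T/\ln(n+1)}$. With $\mathrm{Ent}$ denoting Shannon entropy in nats, the learner plays
$$x^t=\arg\max_{x\in\mathcal X}\Big\{\sum_{t'<t}r^{t'}\cdot x+\tau\,\mathrm{Ent}(\pi(x))\Big\}.\tag{7}$$

We use the following standard bound (Shalev-Shwartz, 2012, Theorem 2.11). Suppose the losses are convex and $L$-Lipschitz on a convex domain, and the regularizer is $\tau$-strongly convex in the same norm. Then, on every loss sequence, follow-the-regularized-leader has regret at most the range of the regularizer plus $TL^2/\tau$.

Here $|r^t_e|\le\Lambda d_e/\varepsilon$, because $\theta\ell_e\le2\Lambda d_e$. So $r^t\cdot x$ is an $L$-Lipschitz linear function of $\pi(x)$ in the $1$-norm. Negative entropy is $1$-strongly convex in that norm, and its range is at most $\ln(n+1)$. By the choice of $T$, every $x\in\mathcal X$ satisfies
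$$\frac1T\sum_tr^t\cdot(x-x^t)\le2L\sqrt{\frac{\ln(n+1)}T}\le\varepsilon\Lambda.\tag{8}$$

**Proof of Lemma 6.** Assume $\mathbb E\,G(S)<\Lambda$, since otherwise there is nothing to prove. Let $r$ be the reward vector of the round chosen in step (iii). Put $M=\mathbb E[U(S)-\theta\ell(S)]$, so that $M<\Lambda$. Lemma 5, applied conditionally on the earlier rounds, gives $\mathbb E[r^t\cdot x^t]\le\mathbb E[U(S^t)-\theta\ell(S^t)]$. By (8),
$$\mathbb E[r]\cdot x\le M+\varepsilon\Lambda\qquad\text{for every fixed }x\in\mathcal X.\tag{9}$$

*Clipping is rare.* The vector $\mathbf 1_e/d_e$ lies in $\mathcal X$. So (9) gives
$$\mathbb E\min\{m_e(S),\Lambda d_e/\varepsilon\}\le(1+\varepsilon)\Lambda d_e+\theta\ell_e\le4\Lambda d_e.$$
Hence $m_e(S)>\Lambda d_e/\varepsilon$ with probability at most $4\varepsilon$.

Let $K$ be the random set of sentences $e\in O'$ with $m_e(S)\le\Lambda d_e/\varepsilon$. Submodularity gives $U(K)\ge\sum_{e\in K}U(e\mid O'\cap[1,e))$. Therefore $\mathbb E\,U(K)\ge(1-4\varepsilon)U(O')$.

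*The comparator's reward.* By monotonicity and submodularity,
$$U(O'\mid S)\le U(K\mid S)+U(O')-U(K)\le\sum_{e\in K}m_e(S)+U(O')-U(K).$$
Put $Z=\mathbb E\,U(O'\mid S)-\theta\ell(O')$, and note that $Z\le\Lambda$. Taking expectations gives $\mathbb E\,r(O')\ge Z-4\varepsilon\Lambda$.

Apply (9) to $x=s(1-5\varepsilon)\mathbf 1_{O'}\in\mathcal X$. This yields
$$M\ge s(1-5\varepsilon)(Z-4\varepsilon\Lambda)-\varepsilon\Lambda\ge sZ-10\varepsilon\Lambda.$$
Therefore
$$\theta\,\mathbb E\,G(S)=M+s\,\mathbb E\,U(S)\ge s\,\mathbb E\,U(S\cup O')-s\theta\,\ell(O')-10\varepsilon\Lambda.$$
Dividing by $\theta\ge1$ completes the proof. ∎

**Proof of Theorem 2.** By Lemma 5, every sampled set has length at most $C\le B$. So all recorded sets are feasible. Since $\rho\theta=s\le\beta$, it suffices to prove
$$\mathbb E\,G(Q)\ge\rho\big(U(O)-\theta\ell(O)\big)-20\varepsilon U(O).\tag{10}$$

We will use one inequality twice. Let $S$ be any set and let $|J|\le2$. Since $\rho|J|\le1$ and $\rho\le s$,
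$$\begin{aligned}\max\Big\{G(S),\max_{o\in J}G(S+o)\Big\}&\ge G(S)+\rho\sum_{o\in J}\big(U(o\mid S)-\ell_o\big)\\&\ge G(S)+\rho\,U(J\mid S)-s\,\ell(J).\end{aligned}\tag{11}$$

*Easy cases.* Removing from $O$ a sentence deleted in line 1 cannot decrease the right side of (10). So assume that $O$ contains no such sentence.

- If $U(O)\le\theta\ell(O)$, the empty set suffices.
- If $U(O)\le u$, the singleton of utility $u$ suffices, since its objective value is at least $u-u/\theta=\rho u$.
- If $|O|\le2$, apply (11) with $S=\emptyset$ and $J=O$.

In the remaining case, $u<U(O)\le nu$. So some value of $\Lambda$ in line 3 satisfies $\ell(O)\le U(O)\le\Lambda\le2U(O)$.

*Splitting the comparator.* Let $o_1,o_2,o_3,\dots$ list $O$ by non-increasing length. Define $J$ and $C_0$ as follows.

- If $c_{o_1}\le\varepsilon B$, take $J=\emptyset$ and $C_0=B$.
- Otherwise take $C_0=B-c_{o_1}$. Let $J=\{o_1\}$ if $c_{o_2}\le\varepsilon C_0$, and let $J=\{o_1,o_2\}$ if not.

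Let $O'=O\setminus J$, and let $a_0$ be the largest length in $O'$. In every case,
$$a_0\le C_0/2,\qquad(1-\varepsilon)c(O')\le C_0-a_0,\qquad\varepsilon C_0\le c_o\le B-C_0\ \text{ for }o\in J.\tag{12}$$
The last statement is immediate. If $|J|\le1$, the first two follow from $a_0\le\varepsilon C_0$ and $c(O')\le C_0$. If $|J|=2$, they follow from $a_0\le c_{o_2}$ and $c_{o_2}+c(O')\le C_0$.

Since $C_0\ge2a_0\ge2$, line 3 tries some $C$ with $(1-\varepsilon)C_0<C\le C_0$. Let $a$ be the least multiple of $\varepsilon C$ with $a\ge a_0$. By (12),
$$C-a\ge C_0-a_0-2\varepsilon C_0\ge(1-4\varepsilon)(C_0-a_0)\ge(1-5\varepsilon)c(O')>0.$$
Thus the triple $(\Lambda,C,a)$ is tried, and Lemma 6 applies to $O'$.

*Combining the parts.* If $\mathbb E\,G(S)\ge\Lambda$, then (10) holds. Otherwise, (12) shows that steps (iii) and (iv) record $S$ and every $S+o$ with $o\in J$. Lemma 6 and (11) then give
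$$\mathbb E\,G(Q)\ge\rho\,\mathbb E\big[U(S\cup O')+U(J\mid S)\big]-s\,\ell(O)-10\varepsilon\Lambda.$$
The bracket is at least $U(S\cup O)\ge U(O)$, and $\Lambda\le2U(O)$. This proves (10). ∎

## D Detailed Computational Complexity Analysis

**Proof of Theorem 3.** The singletons cost at most $N$. Line 3 has $O(\varepsilon^{-2}\log(n+1)\log(B+1))$ iterations, each with $T$ scans.

In a scan, the set $S\cap[1,e)$ is already cached when $e$ is reached, because it is empty or its last sentence was appended earlier in the same scan. So a scan costs at most $N$.

In step (iv), scoring $S+e$ from the empty set costs at most $C+c_e\le(1+1/\varepsilon)c_e$. This step therefore costs $O(N/\varepsilon)$. Multiplying $TN+O(N/\varepsilon)$ by the number of iterations gives the bound. ∎

**Proof of Theorem 4.** *Upper bounds.* Harshaw et al. (2019, Theorem 7 of the arXiv version) show that Stochastic Distorted Greedy has a $(1-1/e-\varepsilon,1)$ guarantee under a cardinality bound $k$, using $O(n\log(1/\varepsilon))$ value queries. Each queried set has at most $k$ elements. Its work is thus $O(nk)$ for fixed $\varepsilon$, even without a cache. The bound $O(n\log^3n)$ follows from Theorems 2 and 3.

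*Lower bounds.* Theorem 1 gives $\Omega(nk)$ with a cache when $\alpha>1/2$. For the other entries, let $\ell=0$, $\eta=\alpha/25$, $k\ge4$, $n\ge2k/\eta$, and $m=(\eta^2/50)^4n$. Draw $w$ as in Lemma 1.

- With a cache, take $U(S)=w(S)$. Each append is one subset sum. Suppose the expected work is at most $\eta m$.
- Without a cache, take $U(S)=\min\{|S|,\ \eta k+w(S)\}$. This function is normalized and monotone, and it is submodular by the fact in the proof of Lemma 3. A query with $|S|\le\eta k$ returns $|S|$. Any other query costs more than $\eta k$ and needs one subset sum. Suppose the expected work is at most $\eta^2km$.

In either case, more than $m$ subset sums are needed with probability at most $\eta$. Truncation and Lemma 1 give $\mathbb E\,w(Q)\le4\eta k$. Hence $\mathbb E\,U(Q)\le5\eta k=\alpha k/5$.

On the other hand, $U\ge w$. So the expected optimum is at least
$$(1-\eta)\,\mathbb E\min\{\chi(\mathcal V),k\}\ge(1-\eta)(k-\sqrt k)\ge k/4.$$
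This contradicts the guarantee. ∎

**Proof of Corollary 1.** Take unit lengths, $B=k$, and $\ell=0$. In both algorithms of Zhang et al. (2026), each greedy step gains at least $3/4$ of the largest marginal, and hence at least $\frac3{4k}(U(O)-U(S))$. After $k$ steps,
$$U(S)\ge(1-e^{-3/4})\,U(O)\ge0.52\,U(O).$$
The path stops earlier only if every marginal is at most $\max_eU(\{e\})/(4k)\le U(O)/(4k)$. In that case, $U(S)\ge\frac34U(O)$.

Both algorithms return a set at least as good as $S$, so both have ratio at least $0.52$ on these instances. Theorem 1 with $\beta=1$ uses only instances of this kind, and gives the claim. ∎
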